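\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\sn}{sn}

\begin{document}

\title[Stabilization from logarithmically many modes]{Boundary stabilization from logarithmically many Fourier modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{boundary feedback, reaction-diffusion equation, stabilization, detectability, determining modes.}
\subjclass[2020]{35B40, 35K57, 93B07, 93C20, 93D15, 93D23}

\begin{abstract}
We determine which Fourier modes must be measured to stabilize the one-dimensional cubic reaction-diffusion equation from the boundary. Suppose that $N$ modes of the linearization are slower than the prescribed decay rate and that all others are faster. We prove that a finite set of sine modes suffices if and only if each of the numbers $1,\dots,N$ has an odd multiple in the set. The minimal number of modes is therefore $\lfloor\log_2N\rfloor+1$. The linearized plant is in general not detectable from such a set, and the unmeasured modes are observed through the cubic term. The controller is time-periodic, has three scalar states, and is continuous but not Lipschitz; Lipschitz controllers need all $N$ slow modes. Stabilization is local in the focusing case and global for the Chafee--Infante equation. If only exponential convergence is required, without Lyapunov stability, any single mode is enough.
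\end{abstract}
\maketitle

\section{Introduction}

This paper asks how many Fourier modes of the state a boundary controller must read in order to stabilize a nonlinear parabolic equation. The plant is
\begin{equation}\label{plant}
\begin{cases}
u_t-\nu u_{xx}-\alpha u+\kappa u^3=0,\quad x\in(0,L),\ t>0,\\
u(0,t)=0,\quad u(L,t)=g(t),\\
u(\cdot,0)=u_0\in L^2(0,L),
\end{cases}
\end{equation}
with $\nu,\alpha,L>0$ and $\kappa\in\{-1,1\}$. For $\kappa=1$ this is the Chafee--Infante equation, and for $\kappa=-1$ it is the focusing heat equation. We put
\[
\lambda_j=\Big(\frac{j\pi}{L}\Big)^2,\qquad e_j(x)=\sqrt{\tfrac2L}\sin\frac{j\pi x}{L},\qquad y_j(t)=(u(t),e_j).
\]
Kalantarov, \"Ozsar{\i} and Y{\i}lmaz \cite{KOY} stabilized \eqref{plant}, for small data, by a backstepping law that depends only on $y_1,\dots,y_N$. They asked for the minimal number of modes, and their answer is the number of unstable ones. For the linearized plant one cannot do better, since an unmeasured mode leaves no trace in the others. In the nonlinear plant it does leave a trace, because $\sin^3\theta$ contains $\sin3\theta$. We show that such traces are enough for exponential stabilization. Once the measured modes may be chosen freely and the controller may have memory, their minimal number is logarithmic in the instability level.

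\subsection{Preliminaries}\label{prelim}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$. The orthogonal projection onto $e_1,\dots,e_N$ is $P_N$, and $Q_N=I-P_N$. Problems and main results are stated in the original parameters. Everywhere else we rescale $x$, $t$ and $u$ so that $\nu=1$ and $L=\pi$.

Let $A=\partial_x^2+\alpha$ with Dirichlet conditions. Its eigenvalues are $\sigma_j=\alpha-j^2$, and
\begin{equation}\label{mode}
\dot y_j=\sigma_jy_j+\beta_jg-\kappa f_j,\qquad f_j=(u^3,e_j),\qquad \beta_j=-e_j'(\pi)\neq0.
\end{equation}
We denote by $U[v,g]$ the solution of the linear problem ($\kappa=0$) with initial state $v$ and bounded control $g$. A solution of \eqref{plant} with $g=0$ is called \emph{free}. We use the norm
\[
\|u\|_{X_T}=\sup_{0<t\le T}\big(\|u(t)\|+t^{1/4}\|u(t)\|_\infty\big)
\]
and the following standard facts. The first four are justified in Appendix \ref{app}.

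\begin{itemize}
\item[(F1)] Fix $T$. If $a=\|v\|+\|g\|_\infty+\|\tilde g\|_\infty$ is small, then the solutions $u,\tilde u$ with initial state $v$ and controls $g,\tilde g$ exist on $[0,T]$, and
\[
\|u-U[v,g]\|_{X_T}\le C_Ta^3,\qquad
\|u-\tilde u-U[0,g-\tilde g]\|_{X_T}\le C_Ta^2\|g-\tilde g\|_\infty .
\]
\item[(F2)] Free solutions are real analytic in $t>0$ with values in $H_0^1$. If $\|u(0)\|$ is small, then $u$ extends holomorphically to $D=\{t\in\mathbb C:\operatorname{Re}t>\frac12,\ |t|<4\}$, and $\|u(t)\|_{H^1}\le C\|u(0)\|$ on $D$.
\item[(F3)] For constant $g$, the energy $\int(\frac12u_x^2-\frac\alpha2u^2+\frac\kappa4u^4)\,dx$ decreases strictly along nonstationary solutions. If a solution is bounded in $H^1$ on a half-line, its limit points at the infinite end are equilibria.
\item[(F4)] If $\kappa=1$, solutions are global and are $C^1$ functions of $(u_0,g)\in L^2\times L^\infty$. Moreover $|u(x,t)|\le\max\{\|g\|_\infty,\sqrt\alpha\}+(2t)^{-1/2}$. For a given constant $g$, all states $u(t)$ with $t\ge1$ lie in one bounded subset of $H^1$. Free solutions satisfy $\|u(t)\|\le e^{\alpha t}\|u_0\|$.
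\item[(F5)] (Null controllability \cite{FaRu}, \cite{MRR}.) Let $c\in C^\infty([0,\pi])$ and $v\in L^2$. There is $h\in C([0,1])$ such that the solution of $w_t=w_{xx}+c(x)w$, $w(0,t)=0$, $w(\pi,t)=h(t)$, $w(\cdot,0)=v$ vanishes at $t=1$.
\end{itemize}

\subsection{Problem statements}
Let $S$ be a finite set of positive integers and $y=(y_j)_{j\in S}$. A \emph{causal law reading $S$} is any rule that determines $g(t)$ from $t$ and $y|_{[0,t]}$. Our lower bound holds for all such laws. Our constructions belong to the following much smaller class.

\begin{defn}\label{ctrl}
A \emph{periodic controller of order $d$} has a memory $z\in\mathbb R^d$ and switching times $0=t_0<\dots<t_p=T$. It operates by
\[
z(t_i^+)=J_i\big(z(t_i^-),y(t_i)\big),\qquad
\dot z=F_i(t,z,y),\quad g=G_i\big(t,z(t_i^+)\big)\quad(t_i<t<t_{i+1}),
\]
repeated with period $T$. The maps $J_i,F_i,G_i$ are continuous (for $t\in[t_i,t_{i+1}]$) and vanish at $(z,y)=0$. The $F_i$ are globally Lipschitz in $(z,y)$, and $J_0$ does not depend on $z$. The controller is \emph{Lipschitz} if the $J_i$ and $G_i$ are also Lipschitz in $(z,y)$ near the origin. A \emph{block} is one pass through finitely many stages of this form.
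\end{defn}

On each stage $g$ is fixed in advance, so closed-loop solutions are unique. We say that a law \emph{stabilizes \eqref{plant} locally at the rate $\gamma$} if there are $C,\delta>0$ such that, for $\|u_0\|\le\delta$, a global closed-loop solution exists and every closed-loop solution satisfies
\begin{equation}\label{decay}
\|u(t)\|\le Ce^{-\gamma t}\|u_0\|
\end{equation}
on its interval of existence. It stabilizes \emph{globally} if one can take $\delta=\infty$.

\begin{prob}\label{prob1}
Given $\gamma>0$, from which sets $S$ can \eqref{plant} be stabilized at the rate $\gamma$?
\end{prob}

\begin{prob}\label{prob2}
What is the smallest cardinality of such a set? How does it change if the controller must be Lipschitz, or if only convergence to zero is required?
\end{prob}

These are Problems 1.1 and 1.2 of \cite{KOY}, with $\{1,\dots,N\}$ replaced by an arbitrary set and with dynamic controllers allowed.

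\subsection{Discussion of previous work and motivation}
Finite-parameter stabilization of dissipative equations is rooted in the theory of determining modes \cite{FoPr}. For reaction-diffusion equations it was developed with interior controls in \cite{AzTi} and with boundary controls in \cite{Bar,Mun,KOY}. Observer-based designs appear in \cite{KaFr,LhPr}, and quantitative local results for the Allen--Cahn equation in \cite{XXZ}. In all these works the linearization is detectable from the measurements, and the nonlinearity is estimated as an error term or dropped by its sign. When the measurements are Fourier coefficients, detectability forces every unstable mode to be measured. We know of no earlier exponential stabilization of a parabolic equation from a set of modes that omits unstable ones.

For ordinary differential equations it is well understood that output feedback can succeed although the target is unobservable under the zero input. See Sontag \cite{Son}, Coron \cite{Cor}, Shim and Teel \cite{ShTe}, and Brivadis, Gauthier, Sacchelli and Serres \cite{BGSS}. We borrow from these works the alternation of probing and correcting phases. Coron's local theorem \cite{Cor}, which uses periodic dynamic feedback, is the closest in spirit. These results do not apply to \eqref{plant}, and they do not decide which modes carry enough information. The idea that a nonlinearity can supply what the linearization lacks is also familiar on the side of the actuators \cite{AgSa,CoCr,CRX} and in inverse problems \cite{KLU}.

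Global boundary stabilization with a superlinear reaction was obtained by Karafyllis and Krstic \cite{KaKr} for plants with at most one unstable mode. The global part of our argument allows any number of unstable modes. It rests on the method of Coron and Tr\'elat \cite{CoTr} of moving along a path of steady states.

Finally, Kalantarov, Kostianko and Zelik \cite{KKZ} showed that a single generic, possibly nonlinear, functional is determining when there are finitely many equilibria. They also stressed that sharp counts for prescribed families of functionals had hardly been studied. Theorem \ref{thmdet} gives such a count for Fourier modes.

\subsection{Methodology}
By \eqref{mode}, a controller that reads $y_j$ and knows its own output can compute time averages of $f_j$. We use these averages in four steps.

\noindent\textbf{\textit{Step i.}} We show that a small free solution dominated by the mode $m$ excites every odd multiple of $m$. The leading coefficients obey a recursion whose terms all have the same sign, so they cannot cancel.

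\noindent\textbf{\textit{Step ii.}} The resulting signal may be a high power of $\|u\|$, while \eqref{decay} requires an estimate of $\|u\|$ up to a constant factor. We apply a boundary step whose height $\rho$ is set by the signal. Its effect on $f_j$ is of order $\rho\|u\|^2$, and analyticity in time prevents the background from masking it.

\noindent\textbf{\textit{Step iii.}} We then apply a step much larger than $\|u\|$. Its effect on $f_j$ is now approximately linear in the unknown state, and it determines that state. The slow modes are estimated and removed one at a time.

\noindent\textbf{\textit{Step iv.}} For $\kappa=1$, one open-loop control steers all states close to zero. We deform it continuously to the zero control, so that it can be switched off near the origin.

\subsection{Main results}
\begin{defn}
The set $S$ \emph{covers} $N$ if for every $m\in\{1,\dots,N\}$ there is an odd $q\ge1$ with $qm\in S$.
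\end{defn}

Our first theorem solves Problem \ref{prob1}.

\begin{thm}\label{thmmain}
Let $\nu,\alpha,L,\gamma>0$ and $\kappa\in\{-1,1\}$. Suppose that $N\ge1$ satisfies
\begin{equation}\label{Ndef}
\nu\lambda_N<\alpha+\gamma<\nu\lambda_{N+1}.
\end{equation}
For a finite set $S$ the following are equivalent.
\begin{enumerate}
\item[(i)] $S$ covers $N$.
\item[(ii)] A periodic controller of order three reading $S$ stabilizes \eqref{plant} locally at the rate $\gamma$.
\item[(iii)] Some causal law reading $S$ stabilizes \eqref{plant} locally at the rate $\gamma$.
\end{enumerate}
If $\kappa=1$, the controller in \textup{(ii)} can be chosen to stabilize globally. In both the local and the global case it can be chosen so that $|g(t)|+|z(t)|$ also obeys the bound \eqref{decay}.
\end{thm}

The next two theorems solve Problem \ref{prob2}.

\begin{thm}\label{thmcount}
Under the assumptions of Theorem \ref{thmmain}, the minimal number of modes from which \eqref{plant} can be stabilized locally at the rate $\gamma$ is
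\[
\lfloor\log_2N\rfloor+1 .
\]
For $\kappa=1$ the same number is minimal for global stabilization. In contrast, a Lipschitz periodic controller, of any order, that reads $S$ and stabilizes locally at the rate $\gamma$ exists if and only if $S\supset\{1,\dots,N\}$.
\end{thm}

\begin{rem}
If $\alpha\ge\nu\lambda_1$ and the rate is not prescribed, take $\gamma$ small. Then $N$ is the number of $m$ with $\nu\lambda_m\le\alpha$. For $N=3$ one may read $S=\{2,3\}$, which omits the most unstable mode. For $N=10$ one may read $\{4,8,30,315\}$, and ten modes suffice for $N=1000$. The set $\{1,\dots,M\}$ covers $N$ only if $M\ge N$. Thus the count of \cite{KOY} is optimal among initial segments, even for nonlinear laws with memory.
\end{rem}

\begin{thm}\label{thmone}
Let $\nu,\alpha,L,\gamma>0$, $\kappa\in\{-1,1\}$ and $j\ge1$. There are $C,\delta>0$ and a causal law reading only $y_j$ such that $\|u(t)\|\le Ce^{-\gamma t}$ for all $t\ge0$ whenever $\|u_0\|\le\delta$. If $\kappa=1$, there is such a law for which the estimate holds for all $u_0\in L^2$ and $t\ge1$.
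\end{thm}

These laws apply a decaying probe even when $u_0=0$, so they do not give Lyapunov stability.

The same logarithm appears without control. Call $S$ \emph{determining} if any two free solutions whose modes in $S$ differ by $o(1)$ as $t\to\infty$ also differ by $o(1)$ in $L^2$.

\begin{thm}\label{thmdet}
Let $\kappa=1$, $N\ge1$ and $\nu\lambda_N<\alpha\le\nu\lambda_{N+1}$. The minimal cardinality of a determining set of Fourier modes is $\lfloor\log_2N\rfloor+1$.
\end{thm}

For comparison, the global attractor has dimension $N$ \cite{Hen}.

\subsection{Orientation}
Section \ref{sechidden} shows how unmeasured modes appear in the cubic term. Section \ref{seclocal} constructs the local controller, and Section \ref{secglobal} makes it global for $\kappa=1$. Section \ref{secmin} contains the lower bounds and completes the proofs of the main results.

\section{Hidden modes: detection and probing}\label{sechidden}

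\subsection{Detection}
Fix $N\ge1$ and define the cone
\[
\mathcal C=\{v\in L^2:\|Q_Nv\|\le\|P_Nv\|\}.
\]
If $v\in\mathcal C$ is small and $u$ is the free solution with $u(0)=v$, then (F1) gives
\[
\|P_Nu(1)\|\ge e^{\sigma_N}\|P_Nv\|-C\|v\|^3,\qquad \|Q_Nu(1)\|\le e^{\sigma_{N+1}}\|P_Nv\|+C\|v\|^3 .
\]
Since $\|v\|\le\sqrt2\|P_Nv\|$, there is a constant $C_*$ such that, for all small $v\in\mathcal C$,
\begin{equation}\label{cone}
u(1)\in\mathcal C,\qquad C_*^{-1}\|v\|\le\|u(1)\|\le C_*\|v\|.
\end{equation}

A free solution is \emph{silent} if $f_j\equiv0$ for every $j\in S$. By (F2), it is enough that each of these $f_j$ vanishes on some interval.

\begin{prop}\label{propsilent}
Suppose that $S$ covers $N$. There is $\delta_0>0$ such that no free solution with $u(0)\in\mathcal C$ and $0<\|u(0)\|\le\delta_0$ is silent.
\end{prop}

The proof rests on the following lemma. Its first step is classical, see \cite{Hen2}.

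\begin{lem}\label{lemharm}
Let $I$ be $[0,\infty)$ or $(-\infty,0]$, and let $u$ be a free solution on $I$. Assume that $u(k)\in\mathcal C\setminus\{0\}$ for all integers $k\in I$, and that $\|u(t)\|\to0$ as $|t|\to\infty$. Then there is $m\le N$ such that, for every odd $q\ge1$, we have $f_{qm}(t)\ne0$ for all large $|t|$.
\end{lem}

\begin{proof}
All limits and order symbols refer to $|t|\to\infty$ in $I$. The solution never vanishes, and $\|u(t)\|_\infty\to0$ by (F2).

\emph{Step 1: a dominant mode.} Put $\omega_n=\|P_nu\|^2/\|u\|^2$, with $\omega_0=0$. For $n\ge1$,
\begin{align*}
\tfrac{d}{dt}\|P_nu\|^2&\ge2\sigma_n\|P_nu\|^2-2\|u\|_\infty^2\|u\|\,\|P_nu\|,\\
\tfrac{d}{dt}\|Q_nu\|^2&\le2\sigma_{n+1}\|Q_nu\|^2+2\|u\|_\infty^2\|u\|\,\|Q_nu\|.
\end{align*}
Since $\sigma_n-\sigma_{n+1}\ge3$, it follows that
\[
\dot\omega_n\ge6\omega_n(1-\omega_n)-2\|u\|_\infty^2 .
\]
On each compact subinterval of $(0,1)$, the right side is bounded below by a positive constant once $|t|$ is large. Hence $\omega_n$ tends to $0$ or to $1$. As $\omega_N(k)\ge\frac12$, there is a least $m\le N$ with $\omega_m\to1$. After replacing $u$ by $-u$ if necessary, $u/\|u\|\to e_m$ in $L^2$.

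Write $u=\sum_{n\ge1}a_n\sin nx$, and put $a_0=0$ and $a_{-n}=-a_n$. Then $u^3=-\frac14\sum_{n\ge1}c_n\sin nx$, and
\begin{equation}\label{fourier}
\dot a_n=\sigma_na_n+\frac\kappa4c_n,\qquad c_n=\sum_{\substack{k_1+k_2+k_3=n\\k_i\in\mathbb Z}}a_{k_1}a_{k_2}a_{k_3}.
\end{equation}
Let $\varepsilon=a_m$, which is positive for large $|t|$. Since $|c_m|\le C\|u\|_\infty^2\|u\|=o(\varepsilon)$, we have $\dot\varepsilon/\varepsilon\to\sigma_m$. Therefore (F2) gives
\[
\|u(t)\|_{H^1}\le C\|u(t-1)\|=O(\varepsilon(t)).
\]
In particular $u/\|u\|$ is bounded in $L^\infty$, so $f_m/\|u\|^3\to\int e_m^4\,dx>0$. This settles the case $q=1$.

\emph{Step 2: the higher harmonics.} Put $M_n=\sum_{k\ge n}|a_k|$, so that $M_1=O(\varepsilon)$. We prove by induction on $n$ that
\begin{equation}\label{claim}
M_n=O(\varepsilon^{n/m}),\qquad\text{and}\qquad b_n=\lim a_n\varepsilon^{-n/m}\ \text{ exists}.
\end{equation}
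For $n\le m$ this is clear, with $b_m=1$ and $b_n=0$ for $n<m$.

Let $n>m$, and consider the products $a_{k_1}a_{k_2}a_{k_3}$ with $k_1+k_2+k_3\ge n$. Those with some $|k_i|\ge n$ have total size $O(M_1^2M_n)$. The others are finitely many, and each is $O(\varepsilon^{(|k_1|+|k_2|+|k_3|)/m})$ by the induction hypothesis. The function $M_n$ is locally Lipschitz, so \eqref{fourier} gives, almost everywhere,
\[
\dot M_n\le(\sigma_n+C\varepsilon^2)M_n+C\varepsilon^{n/m}.
\]
Thus $R=M_n\varepsilon^{-n/m}$ satisfies $\dot R\le-(d_n+o(1))R+C$, where
\begin{equation}\label{dn}
d_n=\frac nm\sigma_m-\sigma_n=(n-m)\Big(n+\frac\alpha m\Big)>0 .
\end{equation}
If $I=[0,\infty)$, this shows that $R$ is bounded. If $I=(-\infty,0]$, we integrate from $s$ to $t$ and let $s\to-\infty$. Here
\[
R(s)\le C\varepsilon(s)^{1-n/m}=\exp\Big[\Big(\big(\tfrac nm-1\big)\sigma_m+o(1)\Big)|s|\Big],
\]
and $d_n-(\frac nm-1)\sigma_m=\sigma_m-\sigma_n>0$. So the initial term disappears, and $R$ is again bounded.

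Now consider $c_n$. The products with some $|k_i|\ge n$ contribute $O(\varepsilon^{2+n/m})$. Any other product that has a negative index satisfies $|k_1|+|k_2|+|k_3|\ge n+2$. Consequently
\begin{equation}\label{Bn}
c_n\varepsilon^{-n/m}\to B_n:=\sum_{\substack{k_1+k_2+k_3=n\\k_i\ge1}}b_{k_1}b_{k_2}b_{k_3}.
\end{equation}
The bounded function $r=a_n\varepsilon^{-n/m}$ solves $\dot r=-d_nr+\frac\kappa4B_n+o(1)$. On either half-line it therefore converges to
\begin{equation}\label{rec}
b_n=\frac{\kappa B_n}{4d_n}.
\end{equation}
This proves \eqref{claim}.

\emph{Step 3: signs.} By \eqref{dn}, \eqref{rec} and induction, $b_n=0$ unless $n=qm$ with $q$ odd, and $\kappa^{(q-1)/2}b_{qm}>0$. Indeed, for odd $q\ge3$ the nonzero terms of $B_{qm}$ correspond to the decompositions $q=q_1+q_2+q_3$ into positive odd numbers. Such decompositions exist, and all these terms have the sign $\kappa^{(q-3)/2}$. Hence $B_{qm}\ne0$, and \eqref{Bn} completes the proof.
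\end{proof}

\begin{proof}[Proof of Proposition \ref{propsilent}]
First, zero is an isolated equilibrium. Suppose that nonzero equilibria $\phi_i$ tend to $0$ in $L^2$. By (F2), the functions $\phi_i/\|\phi_i\|$ are bounded in $H^1$, so a subsequence converges uniformly to some $\psi\ne0$ with $A\psi=0$. Then $0=(A\phi_i,\psi)=\kappa(\phi_i^3,\psi)$ gives $\int\psi^4\,dx=0$, which is absurd.

Choose $\delta_*>0$ so that (F2) and \eqref{cone} hold in the closed ball of radius $\delta_*$, and so that this ball contains no other equilibrium. Suppose that there are silent solutions $u^i$ with $u^i(0)\in\mathcal C\setminus\{0\}$ and $u^i(0)\to0$.

If $\|u^i(k)\|\le\delta_*$ for some $i$ and all integers $k\ge0$, then $u^i(t)\to0$ by (F2) and (F3). By \eqref{cone}, Lemma \ref{lemharm} applies on $[0,\infty)$. Since $S$ covers $N$, the solution is not silent, a contradiction.

Otherwise let $k_i+1$ be the first integer time at which $\|u^i\|>\delta_*$. Then $k_i\to\infty$ and $\|u^i(k_i)\|\ge\delta_*/C_*$. By (F2) and a diagonal argument, a subsequence of $u^i(k_i+\cdot)$ converges to a silent solution $u$ on $(-\infty,0]$. It satisfies $u(0)\ne0$, and $u(k)\in\mathcal C$ and $\|u(k)\|\le\delta_*$ for all integers $k\le0$. By (F3) it tends to zero as $t\to-\infty$. This again contradicts Lemma \ref{lemharm}.
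\end{proof}

\subsection{Probing}
Let $V=U[0,1]$ be the linear response to a unit step. By (F5), there is a control $h$ on $(0,2)$, continuous except possibly at $t=1$, such that
\begin{equation}\label{probe}
h=1\ \text{ on }(0,1),\qquad U[0,h](2)=0 .
\end{equation}
We call $h$ the \emph{probe}. At the linear level it leaves no trace after time $2$.

\begin{lem}\label{lemprobe}
Let $j\ge1$, $t_0>0$ and $v\in L^2\setminus\{0\}$. Put $w(s)=e^{(t_0+s)A}v$. Then
\[
\big(V(s)^2w(s),e_j\big)\ne0\qquad\text{and}\qquad\big(V(s)w(s)^2,e_j\big)\ne0
\]
for all small $s>0$.
\end{lem}

\begin{proof}
We use the boundary layer variable $\zeta$ defined by $x=\pi-\sqrt s\,\zeta$. The maximum principle gives $V\ge0$ and
\[
\erfc(\zeta/2)-\erfc\big(\pi/(2\sqrt s)\big)\le V(\pi-\sqrt s\,\zeta,s)\le e^{\alpha s}\erfc(\zeta/2).
\]
The sine series of $\psi(z)=w(\pi-z,0)$ defines a nonzero, odd, periodic, entire function. Hence $\psi(z)=cz^n+O(z^{n+1})$ for some $n\ge1$ and $c\ne0$, and $|\psi(z)|\le C|z|^n$ on $\mathbb R$. By the heat kernel formula,
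\[
s^{-n/2}w(\pi-\sqrt s\,\zeta,s)=\frac{e^{\alpha s}}{\sqrt{4\pi}}\int_{\mathbb R}s^{-n/2}\psi\big(\sqrt s(\zeta+\theta)\big)e^{-\theta^2/4}\,d\theta .
\]
For $s\le1$ this is bounded by $C(1+\zeta)^n$. As $s\to0$ it tends to $c\,p(\zeta)$, where
\[
p(\zeta)=\frac1{\sqrt{4\pi}}\int_{\mathbb R}(\zeta+\theta)^ne^{-\theta^2/4}\,d\theta .
\]
The monic polynomial $p$ has nonnegative coefficients, so $p(\zeta)>0$ for $\zeta>0$. Also $s^{-1/2}e_j(\pi-\sqrt s\,\zeta)$ is bounded by $C\zeta$ and tends to $\beta_j\zeta$. For $k,l\ge1$, dominated convergence now gives
\[
s^{-1-ln/2}\big(V(s)^kw(s)^l,e_j\big)\to\beta_jc^l\int_0^\infty\erfc(\zeta/2)^kp(\zeta)^l\zeta\,d\zeta\ne0 .\qedhere
\]
\end{proof}

\section{Local theory}\label{seclocal}

We construct two blocks. In each of them time starts at $0$ and $v$ is the initial state of the plant. Memory coordinates that are not in use are set to zero.

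\subsection{Estimating the amplitude}

\begin{prop}\label{propamp}
Suppose that $S$ covers $N$. There are $\delta_1,C_1>0$ and a block of length $4$ and order three, reading $S$, which ends with a number $r\ge0$ in its memory. For $\|v\|\le\delta_1$ it satisfies
\[
\|g\|_\infty+\|z\|_\infty+r\le C_1\|v\|,\qquad\|u(4)-e^{4A}v\|\le C_1\|v\|^3,
\]
and $r\ge\|u(4)\|$ if $v\in\mathcal C$.
\end{prop}

\begin{proof}
Write $\varepsilon=\|v\|$. We decrease $\delta_1$ whenever necessary.

\emph{Step 1: the measurements.} Split $[1,2]$ into consecutive intervals $I_j$, $j\in S$, of equal length. Let $s_j$ be the left end of $I_j$, and let $I_k$ be the last of these intervals. Put $R_j(t)=\int_{s_j}^tf_j\,ds$. The scalar filter
\[
\tfrac{d}{dt}\hat y=\sigma_jy_j+\beta_jg,\qquad\hat y(s_j)=y_j(s_j),
\]
produces $\hat y-y_j=\kappa R_j$, by \eqref{mode}. The block applies $g=0$ on $(0,2)$ and computes
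\[
b=\sum_{j\in S}\int_{I_j}|R_j|\,dt,
\]
restarting the filter at each $s_j$. At time $2$ it replaces $b$ by $\rho=b^{1/3}$. It then applies $g=\rho h(t-2)$ on $(2,4)$, keeps the filter for the mode $k$ running, and computes
\[
b'=\int_2^{2+\tau}|R_k|\,dt .
\]
The number $\tau\in(0,1)$ is fixed in Step 2. Three memory coordinates suffice.

By (F1) we have $\rho\le C\varepsilon$. The bound on $g$ follows, and so does the bound on $u(4)$, by (F1) and \eqref{probe}.

\emph{Step 2: the background is small.} Let $u^0$ be the free solution starting from $v$, and let $R^0$ be the function $R_k$ computed from $u^0$. By (F2), the primitive $\Phi(t)=\int_{s_k}^tR^0\,ds$ is holomorphic in $D$ and satisfies $|\Phi|\le C\varepsilon^3$ there. On $I_k$ we have $|\Phi|\le b=\rho^3$.

Fix an ellipse in $D$ whose foci are the ends of $I_k$. The Joukowski map takes an annulus onto the interior of this ellipse minus $I_k$. Hadamard's three circles theorem then gives $|\Phi|\le C(\varepsilon^3\rho^3)^{1/2}$ inside a smaller confocal ellipse, which does not depend on $v$. The point $2$ lies in its interior. By Cauchy's estimate there is $\tau\in(0,1)$, depending only on $S$, such that
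\begin{equation}\label{background}
|R^0(t)|\le C\varepsilon^{3/2}\rho^{3/2},\qquad2\le t\le2+\tau .
\end{equation}

\emph{Step 3: the response to the probe.} Put $w(s)=e^{(2+s)A}v$. For $0\le s\le1$, (F1) gives, in $L^\infty$,
\[
u^0(2+s)=w(s)+O(\varepsilon^3),\qquad(u-u^0)(2+s)=\rho V(s)+O(\varepsilon^2\rho).
\]
Hence $u^3-(u^0)^3=3\rho Vw^2+O(\varepsilon^4\rho+\varepsilon\rho^2)$. Together with \eqref{background} and $\rho\le C\varepsilon$, this yields
\begin{equation}\label{response}
|b'-\rho\,\mathcal Q(v)|\le C\rho\big(\varepsilon^4+\varepsilon^{3/2}\rho^{1/2}\big),\qquad
\mathcal Q(v)=3\int_0^\tau\Big|\int_0^t(Vw^2,e_k)\,ds\Big|\,dt .
\end{equation}
The functional $\mathcal Q$ is homogeneous of degree two, and $\mathcal Q(v)\le C\varepsilon^2$. It is positive for $v\ne0$ by Lemma \ref{lemprobe}. It is weakly sequentially continuous, because $e^{2A}:L^2\to L^\infty$ is compact. Since $P_N$ has finite rank, a weak limit of unit vectors in $\mathcal C$ is nonzero. Thus $\mathcal Q(v)\ge c\varepsilon^2$ on $\mathcal C$ for some $c>0$.

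For $\rho>0$ put $E=(|b'|/\rho+\rho^2)^{1/2}$. From \eqref{response} and Young's inequality we obtain
\begin{equation}\label{Ebound}
E\le C\varepsilon\ \text{ for all }\|v\|\le\delta_1,\qquad\varepsilon\le CE\ \text{ if in addition }v\in\mathcal C .
\end{equation}

\emph{Step 4: continuity at $\rho=0$.} For $t\ge0$ define the bounded nondecreasing function
\[
\mu(t)=\sup\{\|v\|:v\in\mathcal C,\ \|v\|\le\delta_1,\ \rho(v)\le t\}.
\]
We claim that $\mu(t)\to0$ as $t\to0$. If not, there are $v_i\in\mathcal C$ with $0<c\le\|v_i\|\le\delta_1$ and $\rho(v_i)\to0$. By (F2) and \eqref{cone}, a subsequence of the states at time $1$ converges in $L^2$ to a nonzero element of $\mathcal C$, of norm at most $C_*\delta_1$. We may assume that $C_*\delta_1\le\delta_0$. The free solution that passes through this element at time $1$ has $R_j=0$ on $I_j$ for every $j\in S$. So it is silent, contrary to Proposition \ref{propsilent}.

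It follows that $\bar\mu(t)=\int_1^2\mu(\theta t)\,d\theta$ is continuous on $[0,\infty)$, vanishes at $0$, and dominates $\mu$. The block ends by computing
\[
r=C_2\min\{E,\bar\mu(\rho)\}\ \text{ if }\rho>0,\qquad r=0\ \text{ if }\rho\le0 .
\]
This is a continuous function of $(\rho,b')\in\mathbb R^2$, and $r\le C\varepsilon$ by \eqref{Ebound}. The other quantities in memory are $O(\varepsilon)$ as well. If $v\in\mathcal C\setminus\{0\}$, then $\bar\mu(\rho)\ge\varepsilon$, and in particular $\rho>0$. By \eqref{Ebound}, a large fixed $C_2$ gives $r\ge\|u(4)\|$.
\end{proof}

\subsection{Removing the slow modes}
The next block needs only one mode, and no covering assumption.

\begin{prop}\label{propcorr}
Let $j,N\ge1$. There is a constant $C_3$ with the following property. For every $\eta>0$ there are $\delta_2,C_\eta>0$ and a block of length $4N$ and order two, reading $y_j$, which starts with a number $r\ge0$ in its memory. For $\|v\|+r\le\delta_2$ it satisfies
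\[
\|g\|_\infty+\|z\|_\infty\le C_\eta(\|v\|+r),\qquad\|u(4N)\|\le C_3(\|v\|+r),
\]
and
\[
\|u(4N)-e^{4NA}Q_Nv\|\le\eta r\qquad\text{if }\|v\|\le r .
\]
\end{prop}

\begin{proof}
\emph{Step 1: the block.} For $\chi\in C_c^\infty(0,1)$ put
\[
\psi_\chi=3\int_0^1\chi(s)\,e^{(1+s)A}\big[V(s)^2e_j\big]\,ds .
\]
A vector $\xi$ orthogonal to every $\psi_\chi$ satisfies $(V(s)^2e^{(1+s)A}\xi,e_j)=0$ on $(0,1)$. Then $\xi=0$ by Lemma \ref{lemprobe}, so the $\psi_\chi$ form a dense subspace of $L^2$. Given $\eta'>0$, choose $\chi_1,\dots,\chi_N$ with $\|\psi_{\chi_m}-e_m\|\le\eta'$. By (F5), choose continuous controls $h_m$ with $U[e_m,h_m](1)=0$. Let $K\ge1$ and $\Lambda=e^{4N\alpha}$.

The block has $N$ rounds. In round $m$ we write $t=4(m-1)+s$ and apply
\[
g=\begin{cases}0,&0<s<1,\\Kr\,h(s-1),&1<s<3,\\\hat a_me^{3\sigma_m}h_m(s-3),&3<s<4.\end{cases}
\]
The number $\hat a_m$ is obtained from
\[
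Y_m=\int_0^1\chi_m(s)f_j(4m-3+s)\,ds
=\kappa\int_0^1\big[(\chi_m'+\sigma_j\chi_m)\,y_j(4m-3+s)+\beta_jKr\chi_m\big]\,ds,
\]
which one integrator computes. Namely, for $r>0$, $\hat a_m$ is the point of $[-\Lambda r,\Lambda r]$ nearest to
\[
\tilde a_m=(Kr)^{-2}\Big(Y_m-(Kr)^3\int_0^1\chi_m\,(V^3,e_j)\,ds\Big).
\]
For $r\le0$ we put $\hat a_m=0$. Then $\hat a_m$ is a continuous function of $(r,Y_m)$. The bounds on $g$ and $z$ follow from $|\hat a_m|\le\Lambda r$ and (F1).

\emph{Step 2: the linear response.} Let $g$ be the control actually applied, and put $U_m=U[v,g](4m)$. By \eqref{probe} and the choice of $h_m$,
\[
U_m=e^{4A}(U_{m-1}-\hat a_me_m).
\]
Hence $\|U_m\|\le\Lambda\|v\|+N\Lambda^2r$. By (F1), the bound on $u(4N)$ holds with $C_3=\Lambda+N\Lambda^2+1$ when $\delta_2$ is small. Moreover,
\begin{equation}\label{UN}
U_N=e^{4NA}Q_Nv+\sum_{m=1}^N(a_m-\hat a_m)e^{4(N-m+1)\sigma_m}e_m,
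\end{equation}
where $a_m=(U_{m-1},e_m)=e^{4(m-1)\sigma_m}(v,e_m)$.

\emph{Step 3: accuracy.} Let $\|v\|\le r$ and $r>0$. Put $W(s)=e^{(1+s)A}U_{m-1}$. Then $\|U_{m-1}\|+\|W(s)\|_\infty\le Cr$ for $0\le s\le1$, with $C$ independent of $\eta'$ and $K$. By (F1), in $L^\infty$,
\[
u(4m-3+s)=KrV(s)+W(s)+O_K(r^3).
\]
Therefore
\[
u^3=(Kr)^3V^3+3(Kr)^2V^2W+O(Kr^3)+O_K(r^5).
\]
Integration against $\chi_me_j$ gives $\tilde a_m=(U_{m-1},\psi_{\chi_m})+O_{\eta'}(r/K)+O_{\eta',K}(r^3)$. Since $|a_m|\le\Lambda r$, we conclude that
\[
|\hat a_m-a_m|\le|\tilde a_m-a_m|\le\big(C\eta'+C_{\eta'}K^{-1}+C_{\eta',K}\,r^2\big)r .
\]
Choose $\eta'$ small, then $K$ large, and then $\delta_2$ small. The last assertion follows from \eqref{UN} and (F1).
\end{proof}

\subsection{Closing the loop}

\begin{prop}\label{proplocal}
Suppose that $S$ covers $N$ and that $0<\gamma'<-\sigma_{N+1}$. There are $T,\delta,C>0$ and a block of length $T$ and order three, reading $S$ and starting by clearing its memory, such that for $\|u_0\|\le\delta$
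\[
\|u(T)\|\le e^{-\gamma'T}\|u_0\|,\qquad\|u(t)\|+|g(t)|+|z(t)|\le C\|u_0\|\quad(0\le t\le T).
\]
\end{prop}

\begin{proof}
Apply $g=0$ for a time $T_0$. Then run the block of Proposition \ref{propamp}, and pass its output $r$ to the block of Proposition \ref{propcorr}, with any $j\in S$. Thus $T=T_0+4+4N$. We choose $T_0$, $\eta$ and $\delta$ in this order. The second estimate follows from the two propositions and (F1).

Let $v=u(T_0)=e^{T_0A}u_0+O(\|u_0\|^3)$. For small $\delta$, the two propositions give $\|u(T)\|\le C_4\|v\|$, where $C_4$ depends neither on $T_0$ nor on $\eta$. Fix $T_0$ so large that $2C_4e^{\sigma_{N+1}T_0}\le e^{-\gamma'T}$.

If $v\notin\mathcal C$, then for small $\delta$
\[
\|v\|\le\sqrt2\|Q_Nv\|\le2e^{\sigma_{N+1}T_0}\|u_0\|,
\]
and the first estimate follows. If $v\in\mathcal C$, then $\|u(T_0+4)\|\le r\le C_1\|v\|$, and hence
\[
\|u(T)\|\le\|e^{4NA}Q_Nu(T_0+4)\|+\eta r\le\big(e^{\sigma_{N+1}T}+\eta C_1e^{\alpha T_0}\big)\|u_0\|+O(\|u_0\|^3).
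\]
This is at most $e^{-\gamma'T}\|u_0\|$ if $\eta$, and then $\delta$, are small.
\end{proof}

Condition \eqref{Ndef} reads $\sigma_N>-\gamma>\sigma_{N+1}$. Repeating this block periodically, with $\gamma'=\gamma$, proves the implication (i)$\Rightarrow$(ii) of Theorem \ref{thmmain}.

\section{Global theory}\label{secglobal}

Throughout this section $\kappa=1$.

\subsection{Equilibria}
The nonzero free equilibria are $\pm\phi_m$, where $m\ge1$ and $m^2<\alpha$; see \cite{ChIn}. Explicitly, $\phi_m(x)=\sqrt2\,k\ell\sn(\ell x,k)$, where $k\in(0,1)$ and $\ell>0$ are determined by $\ell^2(1+k^2)=\alpha$ and $\ell\pi=2m\mathsf K(k)$. Here $\mathsf K$ and $\mathsf K'$ are the complete elliptic integral and its complement. The Fourier series of $\sn$ \cite[(22.11.1)]{DLMF} gives
\begin{equation}\label{sn}
\phi_m(x)=2\sqrt2\,m\sum_{q\ge1\text{ odd}}\frac{\sin qmx}{\sinh(qm\tau_m)},\qquad\tau_m=\frac{\mathsf K'(k)}{\ell}>0 .
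\end{equation}
Thus $(\phi_m,e_j)\ne0$ exactly when $j$ is an odd multiple of $m$.

\begin{lem}\label{lemdetect}
Suppose that $S$ covers $N$ and that $\alpha\le(N+1)^2$. For every $\delta'>0$ there are $T_1\ge1$ and $b_0>0$ such that every free solution with $\int_0^{T_1}|y|\,dt\le2b_0$ satisfies $\|u(T_1)\|\le\delta'$.
\end{lem}

\begin{proof}
Otherwise there are free solutions $u^i$ with $\int_0^i|y^i|\,dt\to0$ and $\|u^i(i)\|>\delta'$. By (F4), a subsequence of $u^i(i+\cdot)$ converges to a free solution $u$ on $\mathbb R$, bounded in $H^1$, with $u(0)\ne0$ and $y=0$ for $t\le0$. By analyticity $y\equiv0$. By (F3), the limit points of $u$ as $t\to\pm\infty$ are equilibria with $y=0$, and by \eqref{sn} they all vanish. The energy therefore tends to zero at both ends, so $u$ is stationary. Hence $u\equiv0$, a contradiction.
\end{proof}

\subsection{A family of loops}
The next lemma is a version, with a parameter, of the argument of \cite{CoTr}.

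\begin{lem}\label{lemloop}
For every $\delta>0$ there are $n\in\mathbb N$, $\delta'>0$ and controls $g_s$ on $(0,n)$, $0\le s\le1$, with the following properties. For each integer $0\le k<n$, the map $(s,t)\mapsto g_s(t)$ extends continuously to $[0,1]\times[k,k+1]$, and $g_0=0$. The solution with control $g_s$ satisfies $\|u(n)\|\le\delta$ if $\|u_0\|\le\delta'$. For $s=1$ it does so for every $u_0\in L^2$.
\end{lem}

\begin{proof}
\emph{Step 1: a path of steady states.} Let $\varphi_p$ solve $\varphi''+\alpha\varphi-\varphi^3=0$ with $\varphi(0)=0$ and $\varphi'(0)=p$. Then
\[
(\varphi_p')^2=p^2-\tfrac12\alpha^2+\tfrac12(\alpha-\varphi_p^2)^2 .
\]
If $p^2\le\alpha^2/2$, then $|\varphi_p|<\sqrt\alpha$ everywhere. Otherwise $\varphi_p$ is strictly monotone. As $p$ increases from $\alpha/\sqrt2$ to $\infty$, the point where $\varphi_p$ reaches $\sqrt\alpha$ decreases strictly from $\infty$ to $0$. So there is exactly one $p_*$ with $\varphi_{p_*}(\pi)=\sqrt\alpha$, and $\varphi_p$ exists on $[0,\pi]$ for $0\le p\le p_*$.

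Write $\varphi_*=\varphi_{p_*}$. The function $\varphi_*'$ is a positive solution of the linearized equation on $[0,\pi]$. Hence $\partial_x^2+\alpha-3\varphi_*^2$ has negative Dirichlet spectrum. For $g\equiv\sqrt\alpha$, the state $\varphi_*$ is thus the only equilibrium, and it is asymptotically stable. By (F3) and the compactness in (F4), all solutions converge to it, uniformly with respect to $u_0\in L^2$.

\emph{Step 2: following the path.} Let $\mathcal S(v,g)$ be the state at time $1$, for $v\in L^2$ and $g\in C([0,1])$. Its derivative at $(\varphi_p,\varphi_p(\pi))$ has the form $(\xi,g)\mapsto\mathcal A_p\xi+\mathcal B_pg$ and depends continuously on $p$. For each $p$ there is a bounded operator $\Gamma:L^2\to C([0,1])$ with $\|\mathcal A_p+\mathcal B_p\Gamma\|<1$. To see this, diagonalize $\partial_x^2+\alpha-3\varphi_p^2$. Let $\Gamma$ send each of the finitely many eigenfunctions with nonnegative eigenvalue to a null control given by (F5), and send the others to zero.

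The condition on $\Gamma$ is open in $p$ and convex in $\Gamma$, and $\Gamma=0$ works at $p_*$. A partition of unity gives a continuous choice $\Gamma_p$, $0\le p\le p_*$, with $\Gamma_{p_*}=0$. Put
\[
\Theta_p(v)=\mathcal S\big(v,\ \varphi_p(\pi)+\Gamma_p(v-\varphi_p)\big).
\]
By compactness of $[0,p_*]$, there are $\theta<1$ and $0<r<\delta/2$ such that
\[
\|\Theta_p(v)-\varphi_p\|\le\theta\|v-\varphi_p\|\qquad\text{whenever }\|v-\varphi_p\|\le r .
\]
Choose an integer $l$ such that $\|\varphi_p-\varphi_{p'}\|\le(1-\theta)r$ for $|p-p'|\le p_*/l$. Let $n=2l+n_*$, with $n_*$ to be chosen. Let the sequence $p_0,\dots,p_n$ rise from $0$ to $p_*$ in $l$ equal steps, stay there for $n_*$ steps, and return to $0$ in $l$ equal steps.

For $s\in[0,1]$ define $v_0=0$ and $v_{k+1}=\Theta_{sp_k}(v_k)$. By induction $\|v_k-\varphi_{sp_k}\|\le r$, so $\|v_n\|\le r$. Let $g_s$ be the concatenation of the controls used in this recursion. It is an open-loop signal, it is continuous in $s$, and $g_0=0$.

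\emph{Step 3: large data.} We have $g_1=\sqrt\alpha$ on $(l,l+n_*)$. Let $u$ be the solution with control $g_1$ and an arbitrary initial state. By Step 1, both $u(l+n_*)$ and $v_{l+n_*}$ tend to $\varphi_*$ as $n_*\to\infty$, uniformly in $u_0$. The final state $u(n)$ is a continuous function of this pair, and the function does not depend on $n_*$. By Step 2, its value at $(\varphi_*,\varphi_*)$ has norm at most $r$. Hence $\|u(n)\|\le\delta$ for all $u_0$ once $n_*$ is large.

With $n_*$ fixed, $\delta'$ exists by continuous dependence and the compactness of $[0,1]$.
\end{proof}

\subsection{Closing the loop}
Assume \eqref{Ndef} and let $S$ cover $N$. Fix $\gamma<\gamma'<-\sigma_{N+1}$, and take $T$ and $\delta$ from Proposition \ref{proplocal}. Take $n$, $\delta'$ and $g_s$ from Lemma \ref{lemloop}, and then $T_1$ and $b_0$ from Lemma \ref{lemdetect}.

Consider the following block of order one and length $T_*=T_1+n$. It applies $g=0$ on $(0,T_1)$ while computing $b=\int_0^{T_1}|y|\,dt$. It then applies $g_s(t-T_1)$, where
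\[
s=\min\{1,\max\{0,b/b_0-1\}\}.
\]
If $b\le2b_0$, then $\|u(T_1)\|\le\delta'$. If $b>2b_0$, then $s=1$. In both cases $\|u(T_*)\|\le\delta$.

This block also satisfies $\|u(t)\|+|g(t)|+|z(t)|\le C\|u_0\|$. As long as the solution is free, which is always the case if $s=0$, this follows from (F4). If $s>0$, then $b>b_0$, so $\|u_0\|$ is bounded below, while the state and the control are bounded by a constant on $(T_1,T_*)$.

One period of the global controller consists of this block followed by $k$ copies of the block of Proposition \ref{proplocal}. If $k$ is large, then for every $u_0\in L^2$
\[
\|u(T_*+kT)\|\le Ce^{-\gamma'kT}\|u_0\|\le e^{-\gamma(T_*+kT)}\|u_0\| .
\]
Iteration proves the global assertion of Theorem \ref{thmmain}, with the bounds on $g$ and $z$.

\section{Minimal number of Fourier modes}\label{secmin}

\begin{proof}[End of the proof of Theorem \ref{thmmain}]
The implication (ii)$\Rightarrow$(iii) is trivial. Assume (iii), and suppose that some $m\le N$ has no odd multiple in $S$. Taking $u_0=0$ in \eqref{decay} shows that the law answers the zero signal with the zero control.

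The closed span of the $e_{qm}$, $q$ odd, consists of the functions whose odd $2\pi$-periodic extension satisfies $v(x+\pi/m)=-v(x)$. This symmetry is preserved by $e^{tA}$ and by cubing. So the free solution starting from $\varepsilon e_m$ has $y\equiv0$, and it is a closed-loop solution. Divide \eqref{decay} by $\varepsilon$ and let $\varepsilon\to0$ at fixed $t$. By (F1) we get $e^{\sigma_mt}\le Ce^{-\gamma t}$ for all $t\ge0$. This is false, because $\sigma_m>-\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmcount}]
Distinct powers of two have no common odd multiple. A set that covers $N$ therefore has at least $\lfloor\log_2N\rfloor+1$ elements. Conversely, let $J$ be an odd number divisible by all odd numbers up to $N$. Then
\begin{equation}\label{SJ}
S_J=\{2^iJ:0\le i\le\lfloor\log_2N\rfloor\}
\end{equation}
covers $N$. The first two assertions now follow from Theorem \ref{thmmain}.

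Suppose that a Lipschitz periodic controller stabilizes at the rate $\gamma$, and that some $m\le N$ is not in $S$. Take $u_0=\varepsilon e_m$ and fix a bounded time interval. On this interval
\[
|g(t)|\le C\sup_{s\le t}|y(s)|
\]
for small signals. By \eqref{decay}, $y$ and $g$ are $O(\varepsilon)$, so $\int|f_j|\,dt=O(\varepsilon^3)$ by (F1). Since $y(0)=0$, equation \eqref{mode} and Gronwall's inequality improve this to $|y|+|g|=O(\varepsilon^3)$. Thus $u(t)=\varepsilon e^{\sigma_mt}e_m+O(\varepsilon^3)$, which contradicts \eqref{decay} as before.

If $S\supset\{1,\dots,N\}$, apply $g(t)=y_m(m-1)h_m(t-m+1)$ on $(m-1,m)$ for $m=1,\dots,N$, where $h_m$ is as in Proposition \ref{propcorr}. Repeat with period $N$. This controller is linear, and the period map is $u_0\mapsto e^{NA}Q_Nu_0+O(\|u_0\|^3)$. It stabilizes locally at the rate $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmone}]
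Choose $N\ge1$ with $\sigma_{N+1}<-\gamma$. Apply Proposition \ref{propcorr} with $\eta=e^{-4N\gamma}-e^{4N\sigma_{N+1}}$, and put $\delta=\delta_2/2$. On the interval $(4Nk,4N(k+1))$ run that block with $r=r_k=\delta e^{-4N\gamma k}$. If $\|u(4Nk)\|\le r_k$, then
\[
\|u(4N(k+1))\|\le(e^{4N\sigma_{N+1}}+\eta)r_k=r_{k+1}.
\]
Induction and (F1) prove the first assertion. For $\kappa=1$, begin with the control $g_1$ of Lemma \ref{lemloop}, and use (F4) on that initial interval.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmdet}]
There are finitely many equilibria, so by (F3) and (F4) every free solution converges to one of them. Hence $S$ is determining if and only if its modes separate the states $0,\pm\phi_1,\dots,\pm\phi_N$. By \eqref{sn}, this requires that $S$ cover $N$, which gives the lower bound.

For the upper bound take the set $S_J$ in \eqref{SJ}. If $m$ is $2^i$ times an odd number, then $j=2^iJ$ is the only element of $S_J$ with $(\phi_m,e_j)\ne0$. This coefficient is a positive universal constant times $m/\sinh(j\tau_m)$. It remains to separate $\phi_m$ from $\phi_{m'}$ when $m\ne m'$ have the same $i$. As $J\to\infty$, the ratio of their coefficients tends to $0$, to $\infty$ or to $m/m'$. So $S_J$ is determining for large $J$.
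\end{proof}

\subsection*{A few words on the scope of the results}
The saving in modes costs sensitivity. Let $qm$ be the smallest odd multiple of $m$ in $S$. The term of order $\varepsilon^k$ in the free solution starting from $\varepsilon e_m$ contains no frequency above $km$. The measured signal is therefore $O(\varepsilon^q)$ on bounded time intervals, and any law must then work with very accurate data. Our controller uses the exact coefficients of the plant, and its function $\bar\mu$ comes from a compactness argument. We make no quantitative claim of robustness. The controller also has a clock and a memory. We do not know whether a continuous static law $g=G(y(t))$ can manage with fewer than $N$ modes.

\appendix
\section{Well-posedness estimates}\label{app}

Let $X_T$ be the space of functions $u\in C([0,T];L^2)$ with $\|u\|_{X_T}<\infty$. The bound $\|e^{tA}\|_{L^2\to L^\infty}\le Ct^{-1/4}e^{\alpha t}$ and the maximum principle give
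\[
\|U[v,g]\|_{X_T}\le C_T(\|v\|+\|g\|_\infty).
\]
Since $\|u_1u_2u_3(s)\|\le s^{-1/2}\prod_i\|u_i\|_{X_T}$, the trilinear map
\[
\mathcal N(u_1,u_2,u_3)(t)=\int_0^te^{(t-s)A}(u_1u_2u_3)(s)\,ds
\]
is bounded on $X_T$, with norm $O(T^{1/2})$ for $T\le1$. Solutions of \eqref{plant} are the fixed points of
\[
u\mapsto U[v,g]-\kappa\mathcal N(u,u,u).
\]
The contraction principle gives a unique solution, depending smoothly on the data, either for small $T$ or for small data. In the second case $\|u\|_{X_T}\le C_Ta$ and $\|u-\tilde u\|_{X_T}\le C_T\|g-\tilde g\|_\infty$. Inserting these bounds in the fixed point equation proves (F1).

For a small free solution, the bound $\|e^{tA}\|_{L^2\to H^1}\le Ct^{-1/2}$, $t\le1$, gives $\|u(\frac12)\|_{H^1}\le C\|u(0)\|$. The complex space $H_0^1$ is a Banach algebra, and $e^{tA}$ has norm at most $e^{\alpha\operatorname{Re}t}$ on it when $\operatorname{Re}t\ge0$. We may therefore repeat the contraction argument for bounded holomorphic functions $D\to H_0^1$, integrating along segments that start at $\frac12$. On a small half-disc the same argument works for data of any size. This proves (F2). Statement (F3) is the invariance principle for gradient systems, see \cite{Hen}.

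Finally let $\kappa=1$. The function $\max\{\|g\|_\infty,\sqrt\alpha\}+(2t)^{-1/2}$ is a supersolution, and its negative is a subsolution. This gives the pointwise bound in (F4) and global existence. The $H^1$ bound follows by parabolic smoothing, and the $L^2$ bound for free solutions follows on multiplying the equation by $u$.

\end{document}
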